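# Multi-Platform Autobidding with Many Budgets Takes $\tilde\Theta(m^{3/2})$ Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser chooses among $n$ bids on each of $m$ platforms. Every platform has an unknown value–cost curve with diminishing returns, and the advertiser learns about it by querying bids. Under one budget and one return-on-spend (ROS) constraint, Aggarwal, Gupta, Tan and Zhao find an exactly optimal strategy with a number of queries nearly linear in $m$. We determine the query complexity, up to a factor of $\log n$, when the number of budgets is arbitrary.

We give a deterministic algorithm that uses $O(m^{3/2}\log n)$ queries, regardless of the number of budgets and the size of the numbers involved. We prove that randomized algorithms need $\Omega(m^{3/2})$ queries when $n\ge m$. Given a prediction that is wrong on $k$ platforms, the algorithm uses $O(m+k\sqrt m\log n)$ queries, and the term $k\sqrt m$ is necessary. Under $d$ arbitrary budget and ROS constraints, the same algorithm uses $O(md\log n)$ queries.

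## 1 Introduction

An advertiser who buys on several platforms usually does not know how bids translate into value and cost. Aggarwal, Gupta, Tan and Zhao [4] model this as a query problem and ask how many trial bids are needed to find the best strategy exactly. For one global budget and one global ROS constraint, they prove an upper bound of $O(m\log(mn)\log n)$ and a lower bound of $\Omega(m\log n)$. Their method relies on the fact that a single number, a marginal cost common to all platforms, describes the optimum.

Advertisers may also have budgets for regions, products or ad formats, and these can overlap. The standard formulation of autobidding accordingly allows a list of affine constraints [3]. The optimum then has a different marginal cost on each platform, and there is no single threshold to search for. The task becomes a basic one in optimization: maximize a separable concave function over a known polytope, given query access to its breakpoints.

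For approximate solutions, a number of queries nearly linear in $m$ per digit of accuracy is known to suffice in a closely related model [11]. This suggests that exact solutions should also cost about one binary search per platform. We show that they do not, and that the right exponent of $m$ is $3/2$.

### 1.1 Our Results

Call a system of constraints *pooled* if value enters it only through the total value. Any number of budgets together with a global ROS constraint is pooled.

| Constraints | Deterministic upper bound | Randomized lower bound ($n\ge m$) |
|---|---|---|
| Pooled, any number | $O(m^{3/2}\log n)$, Theorem 1 | $\Omega(m^{3/2})$, Theorem 2 |
| Pooled, prediction wrong on $k$ platforms | $O(m+k\sqrt m\log n)$, Theorem 3 | $\Omega(k\sqrt m)$ for $k\ge 11\sqrt m$, Theorem 4 |
| Any $d$ constraints | $O(m\min\{d,m\}\log n)$, Theorem 1 | |

For fixed $d$, the last bound matches the $\Omega(m\log n)$ bound of [4].

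The upper bounds come from one algorithm. Past queries cut each platform's bids into *gaps*. The algorithm places weights on gaps so that every optimum that is still possible lies in gaps of total weight at least one. It then splits gaps at rates proportional to their weights. Total weight $m$ is easy to achieve. Our main structural lemma shows that weight $O(\sqrt m)$ suffices for pooled constraints, and a second lemma shows that $O(d)$ always suffices.

The lower bound uses budgets only. It places $\Theta(\sqrt m)$ search problems on the same platforms, at geometrically decreasing scales. Each problem takes $\Omega(m)$ queries to solve but fixes the optimal bids of only $O(\sqrt m)$ platforms, which leaves the others free for the next problem.

As in [4], we count only queries. We do not know how to compute the weights in polynomial time.

### 1.2 Related Work

**Multi-platform autobidding.** See [2] for a survey of autobidding and [10] for budget and ROS constraints across channels. Huang, Liu, Yan and Wang [17] follow up on [4] with noisy, aggregated feedback and approximate solutions, again under two global constraints.

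**Separable convex optimization.** One budget with unit increments is the problem of selection in sorted columns, solved by Frederickson and Johnson [13]. For general constraints, known bounds depend on numerical parameters:

- Hochbaum and Shanthikumar [15] depend on the accuracy and on subdeterminants.
- Dong, Jiang, Lee, Padmanabhan and Ye [11] use $O(m\log(m/\varepsilon))$ component queries for accuracy $\varepsilon$.
- The exact oracle algorithm of Dadush, Végh and Zambelli [9] depends on a condition number.

Methods without such parameters lose elsewhere. Multidimensional search is exponential in $d$ [8]. Clarkson's reweighting method [6] can be run in our model, but its analysis allows order $m\log(mn)$ rounds that each check all $m$ platforms. We know of no earlier subquadratic bound that depends only on $m$ and $\log n$, and of no earlier lower bound above order $m\log n$.

**Techniques.** Lemma 2 is a convex analogue of the fact that certificates for different answers must conflict, which gives the usual quadratic bound on decision-tree depth. For unambiguous Boolean certificates that bound is essentially tight [14], while our results show that concavity improves it. Our lower bound adapts the cheat sheets of Aaronson, Ben-David and Kothari [1] to linear programs. The bound for $d$ constraints uses a reweighting theorem of Cohen et al. [7]. That theorem is related to Forster's transform [12], which was used in [16] to obtain query bounds independent of bit length.

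**Algorithms with predictions.** We use consistency and robustness in the sense of [18, 4], together with doubling search [5].

## 2 Preliminaries

Platform $j\in[m]$ has bids $0,1,\dots,n$, where $n\ge2$. Its cost $c_j(\mu)$ and value $v_j(\mu)$ start at $0$ and increase strictly. The marginal cost
$$\mathrm{MC}_j(\mu)=\frac{c_j(\mu)-c_j(\mu-1)}{v_j(\mu)-v_j(\mu-1)}$$
is non-decreasing. A query $(j,\mu)$ returns $c_j(\mu)$, $v_j(\mu)$ and $\mathrm{MC}_j(\mu)$. Fractional bids are defined by linear interpolation.

Value is therefore a concave piecewise-linear function $f_j$ of the spend $x_j\in[0,c_j(n)]$. We call $f_j$ the *landscape* of platform $j$. The advertiser solves
$$
\max_x\ \sum_j f_j(x_j)\qquad\text{s.t.}\qquad \sum_j a_{ij}x_j\le B_i+\sum_j T_{ij}f_j(x_j)\quad(i\in[d]).\tag{1}
$$
The numbers $a_{ij}\in\mathbb R$, $B_i\ge0$ and $T_{ij}\ge0$ are known. The feasible set is convex and contains $0$. Constraint $i$ is a *budget* if $a_{ij}\ge0$ and $T_{ij}=0$ for all $j$. The system is *pooled* if $T_{ij}$ does not depend on $j$.

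An instance $I$ specifies the landscapes $f^I_j$. Let $x^I$ be its lexicographically smallest optimal solution, and write $z^I_j=(x^I_j,f^I_j(x^I_j))$. Let $\mu^o$ be the corresponding vector of bids for the true instance.

We use duality in the following form. For $\varepsilon\ge0$ and points $z_j=(x_j,v_j)$, put $U_\varepsilon(z)=\sum_j(v_j-\varepsilon^jx_j)$.

**Lemma 1.** *For each instance $I$ and all sufficiently small $\varepsilon\ge0$, there is $\lambda^I\in\mathbb R^d_{\ge0}$ such that the quantities*
$$\alpha_j=1+\sum_i\lambda^I_iT_{ij},\qquad \beta_j=\varepsilon^j+\sum_i\lambda^I_ia_{ij},\qquad w^I_j=(-\beta_j,\alpha_j)$$
*have two properties. First, $z^I_j$ maximizes $w^I_j\cdot z$ over the graph of $f^I_j$. Second, every instance $J$ with the same constraints satisfies*
$$\sum_jw^I_j\cdot(z^J_j-z^I_j)\ \ge\ U_\varepsilon(z^J)-U_\varepsilon(z^I).\tag{2}$$

*Proof.* Let $z_j$ range over the convex hull of the graph of $f^I_j$, and write $v_j$ for $f_j(x_j)$ in (1). This gives a linear program. Raising $v_j$ to $f^I_j(x_j)$ preserves feasibility, so $z^I$ is its best vertex in the lexicographic order of $(\sum_j v_j,-x_1,\dots,-x_m)$. Hence $z^I$ maximizes $U_\varepsilon$ for small $\varepsilon$.

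Take optimal multipliers $\lambda^I$. The Lagrangian is $\sum_jw^I_j\cdot z_j+\sum_i\lambda^I_iB_i$, and $z^I$ maximizes it over the product of the hulls. It equals $U_\varepsilon$ at $z^I$, and it is at least $U_\varepsilon$ at every point that satisfies the $d$ constraints. ∎

**The learning-augmented framework.** The algorithm may receive a prediction $\hat\mu\in[0,n]^m$. Its error on platform $j$ is $\eta_j=|\lfloor\hat\mu_j\rfloor-\lfloor\mu^o_j\rfloor|$, and it is *wrong* there if $\eta_j>0$. Consistency is the worst-case number of queries when the prediction is correct. Robustness is the worst case over all predictions.

## 3 Characterization of the Remaining Uncertainty

To *probe* bid $\mu$ on a platform is to query those of $\mu,\mu+1$ that lie in $[n]$. Throughout this section, all queries have been probes, and bids $0$ and $n$ have been probed on every platform. A *candidate* is an instance consistent with the answers so far.

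Suppose $\mu<\mu'$ are consecutive probed bids on a platform and $\mu'\ge\mu+2$. The bids strictly between them form a *gap* $G$. Dropping the platform index, set
$$x^-=c(\mu+1),\quad x^+=c(\mu'),\quad s^-=1/\mathrm{MC}(\mu+1),\quad s^+=1/\mathrm{MC}(\mu').$$
These four numbers and the values $f(x^\pm)$ are known. Every candidate has slope $s^\pm$ immediately to the left of $x^\pm$.

Let $L^\pm$ be the line of slope $s^\pm$ through $(x^\pm,f(x^\pm))$. The *height* of $G$ is
$$\Delta(G)=\min\{L^-(x^+)-f(x^+),\ L^+(x^-)-f(x^-)\}.$$
On $[x^-,x^+]$, each candidate lies above the chord and below both lines. Thus
$$\text{chord}\ \le\ f\ \le\ \text{chord}+\Delta(G).\tag{3}$$

The gap is *active* if $\Delta(G)>0$, which means that the slope of the chord lies strictly between $s^+$ and $s^-$. Candidate $I$ *occupies* $G$ if its optimal spend on that platform lies in $[x^-,x^+)$. Equivalently, the floor of its optimal bid belongs to $G$.

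Candidates can be *spliced*. Using the landscape of $I$ on some gaps and that of $J$ elsewhere gives another candidate, because the endpoints and bounding slopes of each gap are fixed. Suppose $I$ and $J$ occupy no common active gap on platform $j$. Use $I$ on the active gap it occupies, if there is one, and $J$ elsewhere. The resulting concave function agrees with $f^I_j$ near $x^I_j$ and with $f^J_j$ near $x^J_j$. At the endpoints of a gap, this holds because the left slopes $s^\pm$ are known.

**Lemma 2.** *If candidates $I$ and $J$ occupy no common active gap, then $x^I=x^J$.*

*Proof.* Splice as above on every platform, and let $x$ be the lexicographically smallest optimum of the new instance. The point $x^I$ is feasible for this instance. Suppose $x\ne x^I$. By convexity, a small step from $x^I$ toward $x$ stays feasible. It either increases the value, or preserves the value and gives a lexicographically smaller point. The same is then true in $I$, which contradicts the choice of $x^I$. So $x=x^I$, and likewise $x=x^J$. ∎

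If some candidate occupies no active gap, Lemma 2 identifies the true optimum. For the rest of the section, assume that every candidate occupies an active gap. Lemma 2 then implies that **any two candidates share an active gap**, since candidates with equal optima occupy the same gaps.

**Definition 1 (Cover).** A *cover* assigns nonnegative weights to the active gaps so that the gaps occupied by each candidate have total weight at least $1$.

Putting weight $1$ on the active gaps of any one candidate gives a cover of weight at most $m$. We improve this bound in two ways.

### 3.1 Pooled constraints

**Lemma 3.** *For pooled constraints, there is a cover of weight at most $4\sqrt m+1$.*

The proof compares two candidates one platform at a time, using the following helper lemma.

**Lemma 4.** *Fix candidates $I,J$ and a platform $j$. Let $\ell$ be a line through $z^I_j$ that lies above $f^I_j$, and put $D_j=\ell(x^J_j)-f^J_j(x^J_j)$.*

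1. *If $I$ and $J$ share an active gap $G$ on this platform, then $D_j\ge-\Delta(G)$.*
2. *Otherwise $D_j\ge0$.*
3. *If an active gap $G$ occupied by neither lies between $x^I_j$ and $x^J_j$, then $D_j\ge\Delta(G)$.*

*Proof.* Part 1 follows from (3). For the other parts, let $f$ be the spliced landscape. The convex function $\ell-f$ has a local minimum of $0$ at $x^I_j$. It is therefore nonnegative and does not decrease as we move away from $x^I_j$. This proves part 2.

For part 3, suppose first that $x^I_j<x^-$ and $x^J_j\ge x^+$. Then $\ell$ has slope at least $s^-$, so $\ell\ge L^-$ to the right of $x^-$. Hence
$$D_j\ge(\ell-f)(x^+)\ge L^-(x^+)-f(x^+)\ge\Delta(G).$$
In the other case, $x^I_j\ge x^+$ and $x^J_j<x^-$. Then $\ell$ has slope at most $s^+$, so $\ell\ge L^+$ to the left of $x^+$. Hence $D_j\ge L^+(x^-)-f(x^-)\ge\Delta(G)$. ∎

*Proof of Lemma 3.* Let $q=\lceil2\sqrt m\rceil$. For a candidate $I$, let $\theta(I)$ be the $q$-th largest height among the active gaps it occupies, or $0$ if it occupies fewer than $q$. This function takes finitely many values. Choose a candidate $I_0$ that **minimizes** it, and put $\theta=\theta(I_0)$.

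Call an active gap *tall* if its height is at least $\theta$. On platform $j$, the *neighbors* are the nearest tall gaps on either side of $x^{I_0}_j$ that $I_0$ does not occupy. Add up the following weights:

- $1$ on each of the $q$ highest active gaps occupied by $I_0$, or on all of them if there are fewer;
- $2/q$ on every active gap occupied by $I_0$;
- $1/q$ on every neighbor.

The total is at most $q+4m/q\le4\sqrt m+1$.

Let $J$ be a candidate. If it occupies a gap of the first kind, we are done. Otherwise, since $J$ shares some active gap with $I_0$, the candidate $I_0$ occupies more than $q$ active gaps. So $\theta>0$, and every shared gap has height at most $\theta$.

Let $N_{\rm shared}$ count the shared active gaps and $N_{\rm near}$ the neighbors occupied by $J$. Let $N_{\rm far}$ count the remaining tall gaps occupied by $J$. Since $\theta(J)\ge\theta$,
$$N_{\rm shared}+N_{\rm near}+N_{\rm far}\ge q.$$
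On each platform counted by $N_{\rm far}$, a neighbor lies between the two optima and is occupied by neither candidate.

Apply Lemma 1 with $\varepsilon=0$ to whichever of $I_0,J$ has the smaller optimal value. Use its supporting lines, of slopes $\beta_j/\alpha_j$, in Lemma 4. Inequality (2) gives $\sum_j\alpha_jD_j\le0$. Because the constraints are pooled, all $\alpha_j$ are equal. Therefore
$$0\ \ge\ \sum_jD_j\ \ge\ \theta\,(N_{\rm far}-N_{\rm shared}).$$
It follows that $2N_{\rm shared}+N_{\rm near}\ge q$, so the gaps occupied by $J$ have weight at least $1$. ∎

### 3.2 Few constraints

**Lemma 5.** *For any $d$ constraints, there is a cover of weight at most $8(d+1)$.*

We use the following result of Cohen et al. [7, Theorem 2], with the definition of leverage scores written out. Given vectors $y_1,\dots,y_N\in\mathbb R^D$ and numbers $u_i>0$, there are $\rho_i\in[0,1]$ such that $\sum_{i:\rho_i\ne1}u_i\le D$ and
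$$\ell(\rho_iy_i)^2\le u_i\sum_{i'}\ell(\rho_{i'}y_{i'})^2$$
for every $i$ and every linear functional $\ell$.

**Lemma 6.** *Let $\pi$ be a distribution with full support on indices of nonzero vectors $y_1,\dots,y_N\in\mathbb R^D$. There is a distribution $\varphi$ on these indices such that, for every linear $\ell$ and every set $S$ with $\pi(S)\le1/(8D)$,*
$$\mathbb E_\varphi\big[|\ell(y)|\mathbf 1_S\big]\le\tfrac14\,\mathbb E_\varphi|\ell(y)|.\tag{4}$$

*Proof.* Take $u_i=2D\pi_i$. These sum to $2D$, so some $\rho_i$ equals $1$. Let $\varphi_i$ be proportional to $\rho_i\sqrt{u_i}$. Put $R^2=\sum_i\ell(\rho_iy_i)^2$, so that $|\ell(\rho_iy_i)|\le\sqrt{u_i}R$. The sum of $\sqrt{u_i}\,|\ell(\rho_iy_i)|$ over all $i$ is then at least $R$. Its sum over $S$ is at most $2D\pi(S)R\le R/4$. ∎

*Proof of Lemma 5.* There are finitely many sets of gaps, so finding a lightest cover is a finite linear program. Suppose the lemma fails. By duality, there is a finitely supported distribution $\pi$ on candidates under which every active gap is occupied with probability less than $1/(8(d+1))$. Any two candidates share an active gap, so each candidate occupies more than $d$ active gaps.

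*Removing ties.* Apply Lemma 1 to all candidates in the support, with a common small $\varepsilon>0$. Call platform $j$ *tied* for a candidate if $\beta_j/\alpha_j$ equals a slope already revealed on that platform. A tie expresses $\varepsilon^j$ as one of finitely many affine functions of $\lambda\in\mathbb R^d$.

Ties on $d+1$ platforms would place a vector of $d+1$ distinct powers of $\varepsilon$ in one of finitely many proper affine subspaces. This happens for only finitely many $\varepsilon$, which we avoid. So every candidate in the support occupies an active gap on an untied platform.

*Averaging.* Apply Lemma 6 to the vectors $(1,\lambda^I)$. From now on, $\mathbb E$ and bars denote averages under $\varphi$. Averaging (2) over independent $I$ and $J$ gives
$$\sum_j\big(\mathbb E[w_j\cdot z_j]-\bar w_j\cdot\bar z_j\big)\le0.\tag{5}$$
We show that the left side is positive.

Cut each landscape into *pieces*, namely the gaps and the segments from $\mu$ to $\mu+1$ for probed $\mu$. For a piece, let $\zeta^I\in\mathbb R^2$ be the displacement along the part of it that precedes $z^I_j$. Then $z^I_j$ is the sum of these displacements. By concavity, $\zeta^I$ maximizes $w^I_j\cdot\zeta$ among displacements from the start of the piece to a point on it. The left side of (5) is the sum over all pieces of
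$$C=\mathbb E[w\cdot\zeta]-\bar w\cdot\bar\zeta.$$
Let $e$ be the full displacement of a piece, and put $Z=w\cdot e$, with positive and negative parts $Z_+$ and $Z_-$. We always have $w\cdot\zeta\ge Z_+$.

*Linear pieces.* If the piece is not an active gap, then $\zeta$ lies on the segment from $0$ to $e$. So $C\ge\mathbb EZ_+-\max\{\bar Z,0\}\ge0$. Moreover, $C>0$ if $Z$ takes both signs.

*Active gaps.* Write $e=e_1+e_2$, where $e_1$ and $e_2$ have positive first coordinates and slopes $s^-$ and $s^+$. Every $\zeta$ lies in the triangle with vertices $0,e_1,e$. Put $X=w\cdot e_1$ and $Y=w\cdot e_2$. Both are linear in $(1,\lambda)$, and $Z=X+Y$.

Candidates to the left of the gap have $\zeta=0$ and $X,Y\le0$. Those to the right have $\zeta=e$ and $X,Y\ge0$.

If $\bar X\le0$ or $\bar Y\ge0$, the maximum of $\bar w$ on the triangle is $\max\{\bar Z,0\}$, so $C\ge0$.

Suppose instead that $\bar X>0>\bar Y$. By (4), the occupants of the gap contribute to $\mathbb E|X|$ at most a third of what the other candidates contribute. The same holds for $Y$. Hence
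$$0<\bar X\le\tfrac43\mathbb E[X\mathbf 1_{\rm right}]\le\tfrac43\mathbb EZ_+,\qquad 0<-\bar Y\le\tfrac43\mathbb E[-Y\mathbf 1_{\rm left}]\le\tfrac43\mathbb EZ_-.$$
Let $p$ be the probability of occupying the gap, and $p'$ the probability of lying to its right. Applying (4) to the first coordinate of $(1,\lambda)$ gives $p\le1/4$. Also,
$$\bar w\cdot\bar\zeta\le p'\bar Z+p\bar X=(p+p')\bar Z-p\bar Y.$$
If $\bar Z\le0$, this is at most $\frac13\mathbb EZ_+$. If $\bar Z>0$, it is at most $\bar Z+\frac13\mathbb EZ_-$. Both are strictly less than $\mathbb EZ_+$, so $C>0$.

*Some piece has $C>0$.* Take a candidate $I$ with $\varphi_I>0$, and an active gap that it occupies on an untied platform. There $X^I>0>Y^I$. We have already treated the case $\bar X>0>\bar Y$.

- If $\bar X\le0$, then $X$ takes both signs. The segment just before the gap is parallel to $e_1$, so it has $C>0$.
- If $\bar X>0$ and $\bar Y\ge0$, then $\bar w\cdot\bar\zeta\le\bar Z$. The gap ends with slope $s^+$ and $Y^I<0$, so $w^I\cdot\zeta^I>Z^I$. Thus $\mathbb E[w\cdot\zeta]>\bar Z$, and the gap has $C>0$.

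This contradicts (5). ∎

## 4 The Cover-and-Split Algorithm

To *split* a gap is to probe its middle bid. The algorithm does not know which gaps the true optimum occupies, but a cover guarantees that they receive a fixed share of its effort.

> **Algorithm 1: CoverAndSplit**
>
> 1. Probe bids $0$ and $n$ on every platform. Each gap has credit $0$ when it is created.
> 2. While every candidate occupies an active gap:
>    - find a cover of minimum weight;
>    - add each gap's weight to its credit;
>    - split every gap whose credit is at least $1$.
> 3. Choose a candidate $I$ that occupies no active gap. While it occupies any gap, split that gap.
> 4. Return the bids corresponding to $x^I$.

Each step is a finite computation. Whether some candidate occupies a given set of gaps is a first-order statement over the reals, and so is decidable.

**Lemma 7.** *Suppose every cover used has weight at most $W\ge1$. Suppose also that bid $\lfloor\mu^o_j\rfloor$ is probed after at most $D_j$ splits of gaps containing it. Then Algorithm 1 returns $\mu^o$ using $O(m+W\sum_jD_j)$ queries.*

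*Proof.* A minimum cover gives each gap weight at most $1$, so a gap collects less than $2$ credits in its lifetime. Over the whole run, the true instance occupies at most $\sum_jD_j$ distinct gaps. These receive at least one credit in total in every iteration. Hence there are at most $2\sum_jD_j$ iterations. Every split in step 2 uses up at least one credit, so there are at most $2W\sum_jD_j$ such splits.

In step 3, Lemma 2 shows that $x^I$ is the true optimal spend vector. At most $\sum_jD_j$ further splits of the gaps containing these spends locate each of them on a known segment. This determines $\mu^o$. ∎

**Theorem 1.** *CoverAndSplit finds an optimal strategy using $O(m\min\{d,m\}\log n)$ queries. For pooled constraints it uses $O(m\min\{d,\sqrt m\}\log n)$ queries.*

*Proof.* Apply Lemma 7 with $D_j=\lceil\log_2n\rceil$. The bounds on $W$ come from Lemmas 3 and 5 and the observation after Definition 1. ∎

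## 5 Lower Bounds on Query Complexity

**Theorem 2.** *For all sufficiently large $m$ and all $n\ge m$, there is a fixed system of $O(m^{3/2})$ budgets with the following property. Any randomized algorithm that finds an optimal strategy with probability at least $2/3$ on every instance makes $\Omega(m^{3/2})$ queries in expectation on some instance.*

The construction has $2H$ groups of $H$ platforms, with $H=\Theta(\sqrt m)$, and it proceeds in stages. In each stage, every group except two *winners* contains one hidden *blocker*. Finding the winners takes $\Omega(H^2)$ queries.

To reuse the platforms, a stage must affect only its blockers and the members of its winning groups. The constraints therefore need to know where the blockers are. We write their positions into additional landscapes, called *sheets*, at an address determined by the winners. The optimal solution reaches this address, but an algorithm is unlikely to find it without solving the stage.

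### 5.1 A hard family of convex programs

Fix integers $H\ge6$ and $1\le K\le H/2$, where $K$ is the number of stages. Put
$$\delta=\frac1{4000H^{10}},\qquad\Lambda=\frac1{2\delta}-1,\qquad L=2H^2,\qquad\varepsilon_t=\delta^{2t-1}.$$

**Hidden data.** Each group $g\in[2H]$ has distinct blockers $b(g,1),\dots,b(g,K)\in[H]$. Each stage $t\in[K]$ has one winner in $\{1,\dots,H\}$ and one in $\{H+1,\dots,2H\}$. No group wins twice.

Let $\omega_g=g-1$ for $g\le H$, and $\omega_g=H(g-H-1)$ otherwise. The *address* $a_t\in\{0,\dots,H^2-1\}$ is the sum of $\omega_g$ over the two winners of stage $t$. It determines both winners.

We minimize a sum of convex *penalties*, one for each variable. Every penalty vanishes at $0$.

**Main variables.** For $g\in[2H]$ and $i\in[H]$, there is a variable $r_{g,i}\in[0,1]$. Its penalty has slope $\delta^K$ on $[0,\delta^K]$. Its *stage-$t$ cell* $[\delta^t,\delta^{t-1}]$ consists of two segments that meet at $\delta^{t-1}/2$.

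- The cell is *blocked* if $i=b(g,t)$ and $g$ does not win stage $t$. Both slopes are then $\delta^{t-1}$.
- Otherwise the cell is *open*, with slopes $2\delta^t$ and $(2-4\delta+4\delta^2)\delta^{t-1}$.

In both cases the penalty rises by $(1-\delta)\delta^{2t-2}$ across the cell, and the two slopes are non-decreasing and lie in $[2\delta^t,2\delta^{t-1}]$. So the penalty is convex and strictly increasing.

**Indicators.** For each $g$ and $t$, there is a variable $u_{g,t}\in[0,1]$ with penalty $-\Lambda\varepsilon_tu_{g,t}/2$. Set $u_{g,0}=0$, and abbreviate
$$A_t=\sum_g\omega_g(u_{g,t}-u_{g,t-1}).$$

**Sheets.** For each $g$, $t$ and $e\in\{1,2\}$, there are variables $p_{g,t,e}\in[0,L]$ and $h_{g,t,e},\tilde h_{g,t,e}\in[0,H^2L]$. Let $\Psi$ be the continuous function with $\Psi(0)=0$ and slope $2a$ on the *cell* $[aL,(a+1)L]$, for $0\le a<H^2$. The three penalties are, in order,
$$0,\qquad 3HL\varepsilon_t(\Psi-\tau_{g,t,e}),\qquad 3HL\varepsilon_t\Psi.$$
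On each cell, $\tau_{g,t,e}$ is a tent that vanishes at the endpoints and has height $1$. Its peak is at offset $b(g,t)^e$ in cell $a_t$, and at offset $1$ in all other cells. The slopes of a tent have absolute value in $[1/L,1]$, so these penalties are convex.

**Constraints.** For all $g,i,t,e$,
$$r_{g,i}\ge\delta^t\big(1+\Lambda u_{g,t}-p_{g,t,2}+2i\,p_{g,t,1}-i^2\big),\tag{6}$$
$$h_{g,t,e}=LA_t+p_{g,t,e},\qquad\tilde h_{g,t,e}=LA_t+L-p_{g,t,e}.\tag{7}$$
The constraints do not depend on the hidden data.

**Lemma 8.** *The program has a unique minimizer. At this point, $u_{g,t}=1$ if $g$ wins some stage $t'\le t$, and $u_{g,t}=0$ otherwise. At most $4HK$ main variables are nonzero.*

*Proof.* Define $u^*$ as in the statement, and let $p^*_{g,t,e}=b(g,t)^e$. Then $A^*_t=a_t$, and (7) determines $h^*$ and $\tilde h^*$. The right side of (6) becomes
$$\delta^t\big(1+\Lambda u^*_{g,t}-(i-b(g,t))^2\big).$$
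If $u^*_{g,t}=0$, this equals $\delta^t$ for $i=b(g,t)$ and is nonpositive for all other $i$. If $u^*_{g,t}=1$, it lies in $(\delta^t,\delta^{t-1}/2]$ for every $i$.

Say that $(g,i)$ is *pinned* at the first stage where this quantity is positive, and let $r^*_{g,i}$ be its value at that stage. If there is no such stage, let $r^*_{g,i}=0$. This is the smallest feasible value of $r_{g,i}$ given $u^*$ and $p^*$. There are two ways to be pinned at stage $t$.

- If $u^*_{g,t}=0$, exactly one member of $g$ is pinned at stage $t$, because the blockers are distinct. It sits at the left end of a blocked cell, where $\delta^{t-1}$ is a subgradient.
- If $u^*_{g,t}=1$, members of $g$ are pinned at stage $t$ only when $g$ wins that stage. They sit on the first segment of an open cell, where $2\delta^t$ is a subgradient.

In particular, each stage pins at most $4H$ variables. Let $\Pi_{g,t}$ be the sum of these subgradients over the members of $g$ pinned at stage $t$. It equals $\delta^{t-1}$ in the first case. In the second case it is at most $2H\delta^t\le\delta^{t-1}/4$.

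Take any feasible point, and write $\dot u=u-u^*$, and similarly for the other quantities. The penalties of unpinned main variables cannot decrease. For a variable pinned at stage $t$, (6) gives
$$\dot r_{g,i}\ge\delta^t(\Lambda\dot u_{g,t}-\dot p_{g,t,2}+2i\,\dot p_{g,t,1}).$$
So the penalties of $u_{g,t}$ and of the members of $g$ pinned at stage $t$ change in total by at least
$$\Lambda\delta^t\Big(\Pi_{g,t}-\frac{\delta^{t-1}}2\Big)\dot u_{g,t}-2H\varepsilon_t\sum_e|\dot p_{g,t,e}|
\ \ge\ \varepsilon_t\Big(\frac\Lambda4|\dot u_{g,t}|-2H\sum_e|\dot p_{g,t,e}|\Big).\tag{8}$$
The last step uses $\dot u_{g,t}\ge0$ in the first case and $\dot u_{g,t}\le0$ in the second.

Next consider one pair $h,\tilde h$ of stage $t$. Since $h^*$ is at the peak in cell $a_t$, both $2a_t+1/L$ and $2a_t-1/L$ are subgradients of $\Psi-\tau$ there. The point $\tilde h^*$ lies in the same cell. By (7), the two penalties change in total by at least
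$$3HL\varepsilon_t\Big(4a_tL\dot A_t+\frac{|L\dot A_t+\dot p|}{L}\Big)\ \ge\ \varepsilon_t\big(3H|\dot p|-48H^7|\dot A_t|\big).\tag{9}$$

Each stage has $4H$ such pairs. Also, $|\dot A_t|\le H^2\sum_g(|\dot u_{g,t}|+|\dot u_{g,t-1}|)$ and $\varepsilon_{t+1}\le\varepsilon_t$. Adding (8) and (9), the total penalty rises by at least
$$\sum_{g,t}\varepsilon_t\Big[\Big(\frac\Lambda4-384H^{10}\Big)|\dot u_{g,t}|+H\sum_e|\dot p_{g,t,e}|\Big].$$
This is positive unless $u=u^*$ and $p=p^*$. In that case (7) fixes $h$ and $\tilde h$, and the strictly increasing penalties force $r=r^*$ at a minimizer. ∎

### 5.2 From the programs to bidding instances

For each variable $\xi\in[0,R]$, create two platforms with spends $\xi,\bar\xi\in[0,R]$. Their values are $M\xi-\text{penalty}(\xi)$ and $M\bar\xi$, where $M$ is large. Add the budget $\xi+\bar\xi\le R$.

Write each equation in (7) as two inequalities. Put every inequality in the form "linear expression $\le$ constant". Replace each negative term $-a\xi$ by $a\bar\xi-aR$, and move the constant to the right. All coefficients are now nonnegative. So are the right sides, because the minimizer of Lemma 8 is feasible with $\bar\xi=R-\xi$. Thus every constraint is a budget.

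The total value is $M\sum(\xi+\bar\xi)$ minus the total penalty. As this is a linear program, for large $M$ every optimum first maximizes $\sum(\xi+\bar\xi)$. It therefore has $\bar\xi=R-\xi$ throughout, and it is the minimizer of Lemma 8. The family is finite, so one $M$ works for all hidden data and makes every landscape strictly increasing.

There are $2(2H^2+14HK)\le18H^2$ platforms and $O(H^2K)$ budgets. Each landscape has at most $2H^2$ segments. To reach exactly $n$ bids, append fixed segments of small slope beyond $R$. To reach exactly $m$ platforms, add fixed platforms with a zero budget.

Penalties at the endpoints of cells do not depend on the hidden data. Hence the answer to a query depends on at most one cell. A *stage-$t$ query* is a query to a stage-$t$ cell of a main variable, or to a sheet $h_{g,t,e}$.

**Lemma 9.** *Choose the hidden data uniformly at random. An algorithm that succeeds with probability at least $2/3$ makes at least $KH^2/300$ queries in expectation.*

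*Proof.* Fix $t$. Condition on the algorithm's random bits and on the hidden data of all other stages. This fixes every answer except those to stage-$t$ queries. The blockers and the two winners of stage $t$ are independent, and each is uniform on a set of more than $H/2$ choices.

Consider a *null run* with modified stage-$t$ answers. In it, the cell of $(g,b(g,t))$ is blocked for every $g$, and every tent peaks at offset $1$. Stop this run if it tries to make more than $Q=H^2/100$ stage-$t$ queries. The null run is independent of the stage-$t$ winners. It agrees with the real run unless it finds the blocker of a winner or reads cell $a_t$ of a stage-$t$ sheet.

While fewer than $H/4$ stage-$t$ cells of a group have been examined, a query discovers that group's blocker with conditional probability at most $4/H$. At most $4Q/H$ groups receive $H/4$ or more stage-$t$ queries. So the null run finds at most $8Q/H$ blockers in expectation.

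Each group wins with probability at most $2/H$, and each address has probability at most $4/H^2$. By Lemma 8, a correct output identifies the winners. The output of the null run is therefore correct with probability at most $4/H^2$. Altogether,
$$\Pr[\text{success with at most }Q\text{ stage-}t\text{ queries}]\le\frac{16Q+4Q+4}{H^2}<\frac13.$$
Removing the conditioning, the algorithm makes more than $Q$ stage-$t$ queries with probability at least $1/3$. Each query belongs to at most one stage, so summing over $t$ proves the lemma. ∎

*Proof of Theorem 2.* Take $H=\lfloor\sqrt{m/18}\rfloor$ and $K=\lfloor H/2\rfloor$ in Lemma 9. ∎

The construction uses $\Theta(\sqrt m)$ geometric scales, so it is consistent with the near-linear cost per digit in [11].

**Remark (unweighted budgets).** The bound becomes $\Omega((m/\log m)^{3/2})$ if every budget must simply cap the total spend on a set of platforms. To see this, rescale the stage-$t$ variables $u,p,h,\tilde h$ by $\delta^t$, and multiply the rescaled equations (7) by $1/\delta$. All coefficients are then integers of size $H^{O(1)}$. Give each variable $O(\log H)$ penalty-free multiples by powers of two, using equations $\xi'=\xi$ and $\xi''=\xi+\xi'$. Binary expansion puts all coefficients in $\{0,\pm1\}$, and the conversion above puts them in $\{0,1\}$. This uses $O(H^2\log H)$ platforms.

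## 6 Learning-Augmented Algorithms

Lemmas 3 and 5 do not depend on where gaps are split, so a prediction needs only two changes to Algorithm 1. First, we also probe $\lfloor\hat\mu_j\rfloor$ in step 1. Second, if the bids of a gap lie at distances $\rho,\dots,\rho'$ from $\lfloor\hat\mu_j\rfloor$, we split it at distance $\min\{2\rho,\lfloor(\rho+\rho')/2\rfloor\}$.

**Theorem 3.** *With these changes, CoverAndSplit finds an optimal strategy using*
$$O\Big(m+W\sum_j\log(1+\eta_j)\Big)$$
*queries. Here $W=\min\{d,\sqrt m\}$ for pooled constraints, and $W=\min\{d,m\}$ in general.*

*Proof.* We bound $D_j$ in Lemma 7. If $\eta_j=0$, then $D_j=0$. Otherwise, follow the gap that contains $\lfloor\mu^o_j\rfloor$. It always has $1\le\rho\le\eta_j$.

While $\rho'>3\rho+1$, the split is at distance $2\rho$. It finds the bid, or at least doubles $\rho$, or leaves a gap with $\rho'<2\rho$. Once $\rho'\le3\rho+1$, the gap has at most $4\eta_j$ bids and all further splits are bisections. So $D_j=O(\log(1+\eta_j))$. ∎

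**Corollary 1.** *For pooled constraints, the algorithm is $O(m)$-consistent and $O(m^{3/2}\log n)$-robust. If the prediction is wrong on $k$ platforms, it uses $O(m+k\sqrt m\log n)$ queries, without knowing $k$.*

The cost of $\sqrt m$ for each wrong prediction cannot be avoided.

**Theorem 4.** *Let $m$ be sufficiently large, $n\ge m$ and $11\sqrt m\le k\le m$. Any randomized algorithm with success probability at least $2/3$ needs $\Omega(k\sqrt m)$ expected queries. This holds even if all constraints are budgets and the prediction is promised to be wrong on at most $k$ platforms.*

*Proof.* Use the family of Section 5 with
$$H=\lfloor\sqrt{m/18}\rfloor,\qquad K=\min\{\lfloor k/(44H)\rfloor,\lfloor H/2\rfloor\}\ge1.$$
Let the prediction be the optimum of one fixed member of the family. By Lemma 8, the optima of two members differ on at most $8HK$ main variables. There are $14HK$ other variables, and each variable gives two platforms. So the prediction is wrong on at most $44HK\le k$ platforms. Lemma 9 gives a lower bound of $KH^2/300=\Omega(k\sqrt m)$. ∎

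## 7 Conclusion

With arbitrarily many budgets and a global ROS constraint, exact multi-platform bidding has query complexity between $\Omega(m^{3/2})$ and $O(m^{3/2}\log n)$ for $n\ge m$. With any fixed number of constraints, $O(m\log n)$ queries suffice.

Three questions remain open. Can a polynomial-time algorithm achieve the $m^{3/2}$ bound? What is the exact dependence on $d$ between these two regimes? And what is the right exponent when many ROS constraints apply to different sets of platforms? For that last case, our results place it between $3/2$ and $2$.

## References

1. S. Aaronson, S. Ben-David, R. Kothari. Separations in query complexity using cheat sheets. STOC 2016.
2. G. Aggarwal et al. Auto-bidding and auctions in online advertising: A survey. *ACM SIGecom Exchanges* 22(1), 2024.
3. G. Aggarwal, A. Badanidiyuru, A. Mehta. Autobidding with constraints. WINE 2019.
4. G. Aggarwal, A. Gupta, X. Tan, M. Zhao. Multi-platform autobidding with and without predictions. arXiv, February 2025.
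5. J. L. Bentley, A. C. Yao. An almost optimal algorithm for unbounded searching. *Information Processing Letters* 5(3), 1976.
6. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42(2), 1995.
7. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS 2015. arXiv:1408.5099.
8. J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, R. Weismantel. Block-structured integer and linear programming in strongly polynomial and near linear time. SODA 2021.
9. D. Dadush, L. A. Végh, G. Zambelli. On finding exact solutions of linear programs in the oracle model. SODA 2022. arXiv:2606.11820.
10. Y. Deng, N. Golrezaei, P. Jaillet, J. C. N. Liang, V. Mirrokni. Multi-channel autobidding with budget and ROI constraints. ICML 2023.
11. S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. NeurIPS 2022. arXiv:2208.03811.
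12. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 65(4), 2002.
13. G. N. Frederickson, D. B. Johnson. The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *Journal of Computer and System Sciences* 24(2), 1982.
14. M. Göös, T. Pitassi, T. Watson. Deterministic communication vs. partition number. FOCS 2015.
15. D. S. Hochbaum, J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM* 37(4), 1990.
16. M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Point location and active learning: Learning halfspaces almost optimally. FOCS 2020.
17. Y. Huang, Z. Liu, Y. Yan, Z. Wang. Trial complexity of multi-platform autobidding with predictions and aggregate feedback. arXiv:2612.46923.
18. T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. ICML 2018.
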